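\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\orgs}{\mathcal{O}}
\newcommand{\Sh}{\mathrm{Sh}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\slot}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Shapley-fair scheduling of unit-size jobs---instability and optimal inapproximability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the model of Skowron and Rzadca, in which $k$ organizations pool identical machines and a greedy scheduler keeps their utilities as close as possible to their Shapley values. We use their strategy-proof utility function and their measure of error: the relative Manhattan distance, at a given time, from the utilities in a fair schedule. For unit-size jobs they state a fully polynomial-time randomized approximation scheme (FPRAS), and they leave the exact complexity open.

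We show that no such scheme exists unless $\mathrm{NP}=\mathrm{RP}$. For unit-size jobs every greedy schedule has error at most $2$, and we prove that finding a greedy schedule with error at most $2-\epsilon$ is NP-hard for every $\epsilon>0$. Up to polynomial factors, an exactly fair schedule can be found in time $2^k$. Under the Strong Exponential Time Hypothesis, not even error $2-\epsilon$ can be achieved in time $(2-\delta)^k$. Without any complexity assumption, we show that the published sampling algorithm can fail to achieve error $2-\epsilon$ even with $(2-\delta)^k$ samples.

The reason is that the fair schedule is unstable. We construct workloads in which postponing one unit-size job by one time unit moves all but an arbitrarily small fraction of the utility, measured at a later time, to a different group of organizations. The results hold for every way of breaking ties. Our instances are written in unary, and their organizations own positive but unequal numbers of machines.
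\end{abstract}

\bigskip
\centerline{{\bf Keywords}: fair scheduling, Shapley value, unit-size jobs,}
\centerline{instability, inapproximability, sampling.}

\section{Introduction}

Organizations that share their machines need a rule that decides whose jobs wait when the pool is overloaded. Skowron and Rzadca~\cite{SR} proposed a rule that needs neither money nor predefined shares. The value of a coalition is the total utility that its members would obtain on their own machines. The \emph{contribution} of an organization is its Shapley value~\cite{Shapley} in this game. At each moment, the \emph{fair schedule} brings the utilities as close as possible to the contributions. The same approach underlies later heuristics and benchmarks for clusters and federated clouds~\cite{SR2,PR}.

For jobs of arbitrary sizes, computing a contribution is NP-hard, and so is approximating the fair schedule with relative error $\frac12-\epsilon$~\cite[Theorems 5.1 and 5.3]{SR}. Both reductions use exponentially long jobs. Unit-size jobs look much easier. The value of a coalition no longer depends on its schedule, so the contributions can be estimated by sampling orderings of the organizations, a standard method for the Shapley value~\cite{MS,LSWW}. Theorems 5.6 and 5.7 of~\cite{SR} state that scheduling by these estimates (Algorithm~\textsc{Rand}) gives an FPRAS. The complexity of the exact problem is left open there. We know of no later publication that settles it or revisits the FPRAS.

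The argument for the FPRAS has two steps. The first shows that the estimated contributions are close to the true ones, and we do not dispute it. The second asserts that the error in the utility of an organization is at most the error in its contribution. In this paper we show that the second step fails as badly as it can, and that no other efficient algorithm can take the place of \textsc{Rand} unless $\mathrm{NP}=\mathrm{RP}$.

The mechanism is as follows. Call the difference between contribution and utility the \emph{deficit}. A small difference between two deficits decides whose jobs are left in the queue. If a third organization with a high deficit now occupies all the machines, those jobs stay in the queue for a long time. The difference between the two deficits then comes back, reversed and magnified. By repeating this, a workload of polynomial size turns an arbitrarily small difference into one that determines almost all of the utility.

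Chaotic behavior and growing oscillations are known for other deterministic queueing rules~\cite{CSR,FHH,Whitt}. In the present model, Pacholczyk and Rzadca~\cite{PR} remarked that early decisions may be impossible to compensate for, and tested other utility functions experimentally. Computing the Shapley value is \#P-hard in other simple games, such as weighted majority games~\cite{DP}. These results do not give lower bounds for approximating a fair schedule. Our proofs borrow two standard tools: Lindley's recursion for the length of a queue~\cite{Lindley}, and the pruning of a self-reduction tree, as used for approximable sets~\cite{BKS,Ogihara}.

\medskip
\noindent\textbf{Our results}, all for unit-size jobs and greedy schedules, are these.
\begin{enumerate}
\item We construct a workload that amplifies an arbitrarily small difference in deficits (Theorem~\ref{thm:amp}). Consequently, postponing one job by one time unit can move the fair utilities at a later time by a relative distance of $2-\epsilon$. It can also multiply the utility of the job's owner by any prescribed factor (Theorem~\ref{thm:unstable}).
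\item Computing a contribution is \#P-hard (Corollary~\ref{cor:sharp}).
\item Finding a $(2-\epsilon)$-approximation of a fair schedule is NP-hard. Under the Strong Exponential Time Hypothesis it cannot be done in time $(2-\delta)^k$ times a polynomial (Theorem~\ref{thm:main}). Both occurrences of the constant $2$ are optimal (Proposition~\ref{prop:upper}).
\item There are instances on which \textsc{Rand}, even with $(2-\delta)^k$ samples, finds a $(2-\epsilon)$-approximation with probability tending to zero (Theorem~\ref{thm:rand}). This disproves Theorem 5.6 of~\cite{SR} unconditionally.
\end{enumerate}

\section{Preliminaries}

\textbf{Organizations, machines, jobs}. Let $\orgs$ be a set of $k$ organizations. Organization $i$ owns $m_i\ge1$ identical machines. For a vector $z$ indexed by $\orgs$ and a coalition $C\subseteq\orgs$ we write $z(C)=\sum_{i\in C}z_i$. The total number of machines is denoted by $m$. Time is divided into \emph{slots} $0,1,2,\dots$, and every job takes one slot. Organization $i$ releases $a_i(s)$ jobs in slot $s$; they may start in that slot or later. A schedule of $C$ starts at most $m(C)$ jobs of its members in each slot. As in~\cite{SR}, all schedules are \emph{greedy}: a machine is unused only if no job is left waiting.
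\medskip

\textbf{Utilities, contributions}. If $i$ starts $y_i(s)$ jobs in slot $s$, its utility at time $t$ is
\[
\psi_i(t)=\sum_{s<t}(t-s)\,y_i(s).
\]
This is the function $\psi_{sp}$ of~\cite{SR} for unit-size jobs. The value $v(C,t)$ is the total utility in a schedule of $C$. It is the same for all greedy schedules (see Section~\ref{sec:deficits}).

For a function $f$ on coalitions, the Shapley value is $\Sh_i(f)=\E[f(C\cup\{i\})-f(C)]$, where $C$ is the set of predecessors of $i$ in a uniformly random ordering of $\orgs$. The \emph{contribution} of $i$ is $\phi_i(t)=\Sh_i(v(\cdot,t))$. Its \emph{deficit} in a schedule of $\orgs$ is $x_i(t)=\phi_i(t)-\psi_i(t)$. The deficits always sum to zero.

\begin{definition}\label{def:fair}
A schedule of $\orgs$ is \emph{fair} if in every slot $s$ its choice of jobs minimizes $\|x(s+1)\|_1$, given its earlier choices. A schedule with utilities $\psi$ is an \emph{$\alpha$-approximation} at time $t$ if some fair schedule has utilities $\psi^*$ with $\|\psi(t)-\psi^*(t)\|_1\le\alpha\,v(\orgs,t)$.
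\end{definition}

The notion of approximation is that of~\cite[Definition 5.2]{SR}. Every schedule that is fair in the Manhattan metric according to Definitions 3.1 and 3.2 of~\cite{SR} is fair in our sense, because a choice in slot $s$ does not affect the deficits up to time $s$. We admit all ways of breaking ties. This only makes approximation easier, so the lower bounds apply to any particular tie-breaking rule.
\medskip

\textbf{Complexity}. An instance lists all machines and all jobs, and gives the release times and the time $t$ in unary. In the lower bounds the algorithm may see the whole instance in advance. The Strong Exponential Time Hypothesis (SETH)~\cite{IP} says that for every $\delta\in(0,1)$ there is an $r$ such that $r$-SAT on $n$ variables cannot be solved in time $O((2-\delta)^n)$.

\section{Deficits and waiting jobs}\label{sec:deficits}

In this section we express the deficits through queue lengths. Let $z_i(s)=a_i(s)-m_i$ be the \emph{net input} of $i$. The number of jobs left waiting after slot $s$ in any schedule of $C$ is
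\begin{equation}\label{eq:lindley}
Q_s(C)=\Bigl(Q_{s-1}(C)+\sum_{i\in C}z_i(s)\Bigr)^+,\qquad Q_{-1}=0 .
\end{equation}
Let $u_i(s)$ be the number of jobs of $i$ left waiting after slot $s$ in the schedule of $\orgs$, and let $U_i(t)=\sum_{s<t}(t-s)a_i(s)$. Then
\[
\psi_i(t)=U_i(t)-\sum_{s<t}u_i(s),\qquad v(C,t)=\sum_{i\in C}U_i(t)-\sum_{s<t}Q_s(C).
\]
We call $c_i(s)=\Sh_i(Q_s)$ the \emph{charge} of $i$ in slot $s$. Charges depend only on the workload. By linearity of the Shapley value,
\begin{equation}\label{eq:dyn}
x_i(s+1)=x_i(s)+u_i(s)-c_i(s).
\end{equation}
In slot $s$ the scheduler chooses integers $0\le u_i(s)\le u_i(s-1)+a_i(s)$ with sum $Q_s(\orgs)$. This gives the two upper bounds that we will show to be optimal.

\begin{proposition}\label{prop:upper}
For unit-size jobs, every greedy schedule is a $2$-approximation, and a fair schedule can be computed in time $2^k$ times a polynomial in the size of the instance.
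\end{proposition}
\begin{proof}
The vectors $\psi(t)$ and $\psi^*(t)$ are nonnegative and both sum to $v(\orgs,t)$, which proves the first claim. For the second, maintain all $2^k$ values $Q_s(C)$ and compute the charges from them. The norm of~\eqref{eq:dyn} is a separable convex function of $u(s)$. It is therefore minimized by starting jobs one at a time, each time for an organization whose updated deficit is largest among those with a waiting job. (This is the selection rule of Algorithm~\textsc{Ref} in~\cite{SR}.)
\end{proof}

For $i\notin C$ let $\Delta_s(i,C)=Q_s(C\cup\{i\})-Q_s(C)$. By induction on~\eqref{eq:lindley}, $Q_s$ is subadditive on disjoint coalitions. In particular,
\begin{equation}\label{eq:sub}
\Delta_s(i,C)\le Q_s(\{i\}),\qquad Q_s(C)\le\sum_{j\in C}Q_s(\{j\}).
\end{equation}
Since $(p+d)^+-p^+$ lies between $0$ and $d$, we also have that
\begin{equation}\label{eq:between}
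\Delta_s(i,C)\ \text{ lies between }\ 0\ \text{ and }\ \Delta_{s-1}(i,C)+z_i(s).
\end{equation}

The Manhattan norm has many ties. The next lemma describes a situation in which there are none.

\begin{lemma}\label{lem:force}
Consider a greedy choice in slot $s$. Suppose that $x_i(s+1)\le0\le x_j(s+1)$ for all $i\ne j$ such that $i$ is left with a waiting job and $j$ starts a job. Then this is the only fair choice.
\end{lemma}
\begin{proof}
Any other choice lowers some coordinates of $u(s)$ and raises some others. If it lowers $u_i(s)$ and raises $u_j(s)$, then the assumption applies to $i$ and $j$. So every deficit that changes moves away from zero.
\end{proof}

We build workloads from \emph{blocks}, that is, finite sequences of slots with prescribed releases. A block is \emph{closed} if, when started with the queues of all coalitions empty, it ends with all of them empty. A slot is \emph{neutral} if all net inputs are zero, and \emph{idle} if no job is released.

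The simplest useful closed block is a \emph{half-transfer} from $i$ to $j$. It consists of a slot with $z_i=1$, $z_j=-1$ and all other net inputs zero, followed by an idle slot. After the first slot $Q(C)=1$ if $i\in C$ and $j\notin C$, and $Q(C)=0$ otherwise. No job waits in the schedule of $\orgs$. Hence the block lowers $x_i$ by $\frac12$, raises $x_j$ by $\frac12$, and changes no other deficit.

\section{Amplifying a difference in deficits}\label{sec:amp}

The construction has one parameter, a sufficiently large integer $w$. All constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ in this section are absolute. We make no attempt to optimize the exponents. Put
\[
K=w^{24},\qquad J=(w+1)K,\qquad \rho=w^{13},\qquad R=w^7 .
\]
There are three kinds of organizations:
\begin{itemize}
\item $J$ \emph{clients} with one machine each, divided into groups $G_0,G_1,\dots,G_w$; the members of each group are numbered from $1$ to $K$;
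\item $R$ \emph{hosts} with $\rho J$ machines each, one of which is called $H$;
\item any further organizations, with at most $\rho J$ machines in total.
\end{itemize}
Thus $w^{45}\le m=O(w^{45})$.

\begin{definition}\label{def:states}
Let $1\le g\le w$. The deficits \emph{single out} $G_g$ if $|x_i|\le\frac14$ for all clients, every member of $G_g$ has a strictly smaller deficit than every client outside $G_g$, and all non-clients other than $H$ have deficit zero.

The deficits \emph{favor} a set $S$ of clients \emph{at scale} $L$ if all non-clients have nonnegative deficits and
\[
\tfrac15L^2\le x_i\le\tfrac13L^2\ \ \text{for } i\in S,\qquad
-2w^3L^2\le x_i\le-\tfrac12w^3L^2\ \ \text{for the other clients.}
\]
\end{definition}

The first notion requires no lower bound on the gap. We first turn it into the second notion, then increase the scale, and finally convert the deficits into utility. None of the blocks depends on $g$.

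Most slots have the following form. For integers $r\ge0$ and $0\le e\le(\rho+1)J$, in a slot $\slot re$ each client releases $r$ jobs, $H$ releases $m_H+J-e$ jobs, and every other organization $j$ releases $m_j$ jobs. So the new jobs of the non-clients need all but $e$ of the machines.

Suppose that only such slots have occurred since all queues were last empty. Then the non-clients other than $H$ have charge zero. A coalition with $h$ clients has queue $hb$ if it does not contain $H$, and queue $f(h)$ if it does. Here $b$ and $f$ start at zero, and $\slot re$ updates them by
\[
b\leftarrow(b+r-1)^+,\qquad f(h)\leftarrow\bigl(f(h)+J-e+(r-1)h\bigr)^+ .
\]
A given client is preceded by $H$ and by exactly $h-1$ clients with probability $h/(J(J+1))$, and these probabilities sum to $\frac12$. Hence all clients have the same charge,
\begin{equation}\label{eq:charge}
\frac b2+\sum_{h=1}^{J}\frac{h}{J(J+1)}\bigl(f(h)-f(h-1)\bigr).
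\end{equation}

\subsection{Detecting the difference}

\begin{lemma}\label{lem:detect}
There is a closed block, computable in time polynomial in $w$, with the following property. If it starts with empty queues and with deficits that single out $G_g$, then in every fair schedule it ends with deficits that favor $G_g$ at scale $K$.
\end{lemma}
\begin{proof}
The idea is to leave exactly $K$ jobs waiting at a moment when the scheduler must compare the deficits exactly, and then to keep these jobs waiting.

Let $\xi_i$ be the initial deficit of client $i$. Put $\Lambda=w^3K^2$ and $B=2\Lambda+4$. We first use half-transfers from $H$ to raise the deficit of each client by $B(B+1)/4+(B-1)/2$. Then come $B$ slots $\slot2{2J}$. In them no job waits, $f$ stays zero, and $b$ grows to $B$. Each client is charged $B(B+1)/4$ in total.

Next comes one slot $\slot1{J-K}$. It gives $b=B$ and $f\equiv K$, so each client is charged $B/2$ and exactly $K$ jobs must wait. Consider the numbers $x_i(s)-c_i(s)$ in this slot. They sum to $-K$. They equal $\xi_i-\frac12$ for the clients and zero for the non-clients other than $H$. So for $H$ the number is at least $J/4-K\ge0$. Leaving a job of a non-client waiting therefore adds $1$ to the norm. Leaving the only job of client $i$ waiting adds
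\[
|\xi_i+\tfrac12|-|\xi_i-\tfrac12|=2\xi_i\le\tfrac12 .
\]
Hence the waiting jobs are exactly those of $G_g$.

Now come $\Lambda$ slots $\slot00$. By~\eqref{eq:charge}, the charge of a client in the $s$-th of them is $B/2-s\ge2$. If the same $K$ jobs keep waiting, then after each of these slots all clients have negative deficits, and so $x_H>0$. By Lemma~\ref{lem:force}, they do keep waiting.

We empty all queues with $B$ slots $\slot0{(\rho+1)J}$. In the schedule of $\orgs$ no job is left waiting after any of them. At this point client $i$ has deficit $\xi_i+\zeta+\Lambda+1$ if $i\in G_g$, and $\xi_i+\zeta$ otherwise. The number $\zeta$ depends only on $w$, is polynomially bounded, and can be computed from~\eqref{eq:charge}.

Finally, half-transfers between $H$ and the clients shift $\zeta$ so that $\zeta+\Lambda+1$ is within $\frac12$ of $K^2/4$. The deficits in $G_g$ are now within $1$ of $K^2/4$, and those of the other clients are within $2$ of $K^2/4-w^3K^2$. Their sum is negative and the non-clients other than $H$ still have deficit zero, so $x_H>0$.
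\end{proof}

\subsection{Increasing the scale}

Let $L=Kw^{3j}$ for some $j\ge1$, and let $S$ be a set of $K$ or $J-K$ clients. Put
\[
q=w^3L,\qquad \tau=q/\rho=L/w^{10}.
\]
The \emph{stage of scale $L$} is the following block. It depends on $S$ only through $|S|$. The integer $B$ is defined below.
\begin{enumerate}
\item $\lceil B/\rho\rceil$ slots $\slot r{rJ}$, with values $1\le r\le\rho+1$ chosen to bring $b$ to $B$.
\item $\tau$ slots $\slot\rho{\rho|S|}$.
\item $L$ slots $\slot00$.
\item $5\tau$ idle slots.
\item $L$ slots $\slot00$.
\item $5\tau$ idle slots.
\item $4q$ idle slots.
\end{enumerate}
In phase 2 the clients compete for machines, and in phase 3 the host $H$ keeps the losers waiting. Phase 1 creates queues in the coalitions without $H$. The resulting charges keep the deficits of the losers negative while they wait, which excludes ties. Phase 5 lifts these deficits above zero. The idle phases empty the queues, and the large number of hosts makes this fast for most coalitions.

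During phase 1 the function $f$ stays zero. After $s$ slots of phase 2 we have $b=B+s(\rho-1)$ and $f(h)=s\,(J-\rho|S|+(\rho-1)h)^+$. By~\eqref{eq:charge}, the charge of a client is then $B/2+s\kappa$, where $\kappa\in[0,\rho-1]$ is a computable number that depends only on $w$ and $|S|$. We let $B$ be the least integer for which $\gamma=B/2+\tau\kappa$ is at least $q+(L+1)/2$. Then
\begin{equation}\label{eq:gamma}
q+\frac{L+1}2\le\gamma<q+\frac{L+2}2,\qquad L<B\le3q .
\end{equation}

\begin{lemma}\label{lem:stage}
Suppose that the stage of scale $L$ starts with empty queues and with deficits that favor $S$ at scale $L/w^3$. Then:
\begin{enumerate}
\item[(a)] Throughout the stage, $|\Delta_s(i,C)|=O(q)$ for every client $i$ and every $C$. After phase 6 every coalition with a host has an empty queue. After phase 7 all queues are empty.
\item[(b)] In every fair schedule, both after phase 6 and after phase 7, the deficits favor the set of clients outside $S$ at scale $L$.
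\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Queues.} The queue of a single client never exceeds $B+q\le4q$. The queue of $\{H\}$ is zero in phases 1 and 2, since $\rho|S|\ge J$. It grows to $LJ$ in each of phases 3 and 5, and is emptied in phases 4 and 6. All other singletons have empty queues. By~\eqref{eq:sub}, every queue is at most $5qJ=5\tau\cdot\rho J$. So each of phases 4 and 6 empties the queues of all coalitions with a host, and phase 7 empties all queues. The stage has $O(q)$ slots and the net input of a client is at least $-1$. Thus~\eqref{eq:sub} and~\eqref{eq:between} give $|\Delta_s(i,C)|=O(q)$, which proves (a).

A client releases $O(q)$ jobs in the stage, so its deficit changes by $O(q)$ per slot whatever the scheduler does. Phases 1, 2, 4 and 6 have $O(\tau)$ slots. They change the deficit of a client by at most
\begin{equation}\label{eq:short}
O(q\tau)=O(L^2/w^7).
\end{equation}

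\emph{Phases 1--3.} No job waits in phase 1. Consider the schedule in which the clients outside $S$ start no job in phases 2 and 3, while all other jobs start on release. It uses exactly $m$ machines in each slot of these two phases. We show that it is forced.

All charges of clients in phases 1 and 2 are nonnegative. After the $s$-th slot of phase 2, a client outside $S$ has $s\rho$ waiting jobs. We have $s\rho\le B/2+s\kappa$, because this linear inequality holds for $s=0$ and for $s=\tau$. So no client's deficit increases in phases 1 and 2.

In each slot of phase 3, $b$ decreases by $1$ and $f(h)$ increases by $J-h$. By~\eqref{eq:charge}, the charge in its $s$-th slot is $\gamma-s$. Over the first $s\le L$ slots, the deficit of a client outside $S$ changes by
\[
s(q-\gamma)+s(s+1)/2\le0,
\]
and the change for a member of $S$ is smaller by $sq$. By~\eqref{eq:gamma}, for $s=L$ the displayed quantity lies in $[-L/2,0]$.

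Thus during phases 1--3 no client's deficit exceeds its initial value. In particular, the clients outside $S$ stay negative. The deficits of the non-clients other than $H$ do not change, so $x_H$ does not fall below its initial value. The members of $S$ start with at least $L^2/(5w^6)$, so by~\eqref{eq:short} they stay positive until the end of phase 2. In phase 3 they have no jobs. Hence Lemma~\ref{lem:force} applies in each slot in turn.

\emph{Phases 4--7.} After phase 4 no job waits in the schedule of $\orgs$. Consider the $s$-th slot of phase 5, a client $i$, and the random set $C$ of its predecessors. If $H\in C$, which has probability $\frac12$, then $\Delta(i,C)=-s$. If $C$ contains another host but not $H$, then $\Delta(i,C)=0$. With probability $1/(R+1)$ the set $C$ contains no host, and then $|\Delta(i,C)|=O(q)$. So the charge is $-s/2+O(q/R)$, and phase 5 raises the deficit by $L^2/4+O(L+qL/R)$. In phase 7 only the sets without a host matter, so the deficit changes by $O(q^2/R)=O(L^2/w)$.

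The initial deficits of the clients are $O(L^2/w^3)$. Adding everything up, both after phase 6 and after phase 7 we have
\[
x_i=\begin{cases}
L^2/4+O(L^2/w)&\text{for clients } i\notin S,\\
-w^3L^2+L^2/4+O(L^2/w)&\text{for } i\in S.
\end{cases}
\]

It remains to check the non-clients. By~\eqref{eq:sub}, those other than $H$ never have a positive charge. After phase 3 we have $x_H\ge|S|qL\ge Kw^3L^2$, because each member of $S$ has lost at least $qL$. By~\eqref{eq:sub} again, the charge of $H$ is at most $LJ$ in each of the at most $2L$ slots of phases 4--6, and at most zero in phase 7. Since $2JL^2<Kw^3L^2$, its deficit stays positive.
\end{proof}

\subsection{Converting deficits into utility}

The \emph{final block} follows phase 6 of a stage of scale $L$, in place of phase 7. It has $T=wL$ slots, divided into $K$ periods of $P=T/K$ slots. In its first slot, each member of $G_0$ releases $mT$ jobs. In the first slot of period $j$, the $j$-th member of each of the groups $G_1,\dots,G_w$ releases $mP$ jobs. Nothing else is released.

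\begin{lemma}\label{lem:final}
Suppose that the deficits favor $G_g$ at scale $L$ when the final block starts, where $1\le g\le w$. Then in every fair schedule the $j$-th member of $G_g$ uses all $m$ machines throughout period $j$, for every $j$.
\end{lemma}
\begin{proof}
The group $G_0$ keeps almost all coalitions busy, so the contributions of the clients grow slowly and the negative deficits stay negative. Each member of $G_g$ needs a positive deficit only until the end of its own short period.

Fix a client $i$, and let $A_i(s)$ be the number of jobs that it releases in the final block up to and including slot $s$. Let $C$ be the random set of its predecessors. Let $\omega$ be the value of $\E|\Delta(i,C)|$ just before the block. By Lemma~\ref{lem:stage}(a), $\omega=O(q/R)$. We claim that during the block
\begin{equation}\label{eq:finalcharge}
A_i(s)-\omega-2T\ \le\ c_i(s)\ \le\ A_i(s)+\omega .
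\end{equation}
The upper bound follows from~\eqref{eq:between}, which gives $\Delta_s(i,C)^+\le\Delta_{s-1}(i,C)^++a_i(s)$.

For the lower bound, let $Y_s(C)$ be the number of jobs that a schedule of $C$ starts in slot $s$. Then
\[
\Delta_s(i,C)=\Delta_{s-1}(i,C)+a_i(s)-\bigl(Y_s(C\cup\{i\})-Y_s(C)\bigr).
\]
If $C$ meets $G_0$, then $Y_s(C)=m(C)$ throughout the block, and the term in parentheses is at most $1$. Otherwise it is at most $1+m(C)$. For any $j\notin G_0\cup\{i\}$, the probability that $j$ precedes $i$ and $i$ precedes all of $G_0\setminus\{i\}$ is at most $1/(K(K+1))$. So the expectation of the term in parentheses is at most $1+m/K^2\le2$. Summing over at most $T$ slots proves~\eqref{eq:finalcharge}.

Now consider the schedule described in the lemma. A client $i\notin G_g$ has $u_i(s)=A_i(s)$, so its deficit stays at most
\[
-\tfrac12w^3L^2+T(\omega+2T)=-\tfrac12w^3L^2+O(w^2L^2)<0 .
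\]
Up to the end of its own period, a member of $G_g$ has deficit at least
\[
\tfrac15L^2-T\omega-mP^2=\tfrac15L^2-O(L^2/w^3)-O(L^2/w)>0 .
\]
In each slot, the only organizations with waiting jobs are the one being served and clients outside $G_g$. Hence Lemma~\ref{lem:force} applies in each slot in turn.
\end{proof}

\begin{theorem}\label{thm:amp}
Given the organizations above and an integer $\ell$, one can compute, in time polynomial in $w$ and $\ell$, a block $W$ with the following property. Let a workload consist of a closed block of $\ell$ slots (the \emph{prefix}) followed by $W$. Let $t$ be its length and let $v=v(\orgs,t)$. In every fair schedule whose deficits single out $G_g$ after the prefix, at time $t$:
\begin{enumerate}
\item[(a)] the members of $G_g$ have total utility $(1-O(1/w))\,v$;
\item[(b)] the first member of $G_g$ has utility $\Omega(v/K)$, and each client outside $G_g$ has utility $O(v/(wK))$;
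\item[(c)] the jobs of the prefix account for utility $O(v/w)$.
\end{enumerate}
\end{theorem}
\begin{proof}
The block $W$ begins with the block of Lemma~\ref{lem:detect}. Let $\ell'$ be the number of slots up to its end, including the prefix. Then come the stages of scales $L_j=Kw^{3j}$ for $j=1,2,\dots$, with $|S|=K$ for odd $j$ and $|S|=J-K$ for even $j$. We stop at the first even $j$ for which $L=L_j$ is at least $m\ell'$, and replace phase 7 of that stage by the final block. The numbers of slots and jobs in $W$ are polynomial in $w$ and $\ell$.

By Lemmas~\ref{lem:detect} and~\ref{lem:stage}, the favored set alternates between $G_g$ and the set of all other clients. The number of stages is even, so Lemma~\ref{lem:final} applies to $G_g$.

A complete stage of scale $L_j$ has $O(L_{j+1})$ slots, and phases 1--6 of the last stage have $O(L)$ slots. Hence $t=T+O(L)=(1+O(1/w))T$. We have $v\le mt(t+1)/2$, while the final block alone gives $G_g$ utility $mT(T+1)/2$. This proves (a) and (c).

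The first member of $G_g$ obtains at least $mP(T-P)=\Omega(v/K)$. A client outside $G_g$ starts at most $m\ell'\le L$ jobs before the first stage, $O(w^3L)$ jobs in all the stages, and none in the final block. Its utility is $O(w^4L^2)$, while $v\ge w^{47}L^2/2$. This proves (b).
\end{proof}

\section{Instability of the fair schedule}

The utility function was designed in~\cite[Section 4]{SR} so that an organization gains nothing by delaying a job. This is true if the delay only moves the start of that job. In a fair schedule, however, the delay also changes the contributions, and the change can be amplified.

\begin{theorem}\label{thm:unstable}
For every $\epsilon>0$ there is a fixed set of organizations such that, for infinitely many times $t$, there are two unit-size workloads $I$ and $I'$ with the following properties. They differ only in that one job, owned by an organization $i^*$, is released in slot $1$ in $I$ and in slot $2$ in $I'$. For any fair schedules of $I$ and $I'$, with utilities $\psi$ and $\psi'$,
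\[
\|\psi(t)-\psi'(t)\|_1\ge(2-\epsilon)\|\psi(t)\|_1
\qquad\text{and}\qquad
\psi'_{i^*}(t)\ge\psi_{i^*}(t)/\epsilon .
\]
\end{theorem}
\begin{proof}
Take the clients and hosts of Section~\ref{sec:amp}, and let $i^*$ be the first member of $G_1$. Apart from the special job, both prefixes are as follows; net inputs that are not mentioned are zero. In slot $0$, the host $H$ has net input $1$ and the clients outside $G_2$ have net input $-1$. Slot $1$ is idle. In slot $2$, the clients outside $G_1$ have net input $-1$. Slot $3$ is neutral. Then comes any positive number of idle slots. Both prefixes are closed, and no job waits in the schedule of $\orgs$.

Put $d=J-K$ and $\eta=1/(d(d+1))$. The function $Q_0(C)$ is the indicator of the event that $C$ contains $H$ and none of the $d$ clients outside $G_2$. It raises the deficit of each of these clients by $\eta$, at the expense of $H$. In $I$ all later queues in the prefix are empty, so the deficits single out $G_2$.

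In $I'$, both $Q_2(C)$ and $Q_3(C)$ are the indicator of the event that $C$ contains $i^*$ and no client outside $G_1$. This raises the deficit of each client outside $G_1$ by a further $2\eta$, and lowers that of $i^*$ by $2/(d+1)$. The deficits are now at most $\eta$ in $G_1$ and at least $2\eta$ for the other clients. So they single out $G_1$.

Append the block $W$ of Theorem~\ref{thm:amp} to both prefixes. The total utilities of $I$ and $I'$ differ by $1$. For large $w$, the two inequalities follow from parts (a) and (b) of that theorem.
\end{proof}

\section{Hardness of fair scheduling with unit-size jobs}

\subsection{Encoding a formula in the contributions}

Let $F$ be a CNF formula on a set $X$ of $n\ge1$ variables, with no variable repeated within a clause. We identify an assignment with its set $Y\subseteq X$ of true variables, and put
\[
p(F)=\sum_{Y\text{ satisfies }F}\frac{(|Y|+1)!\,(n-|Y|+1)!}{(n+3)!}.
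\]
Each variable becomes an organization with one machine. We add two organizations $\alpha$ and $\beta$ with $n$ machines each.

\begin{lemma}\label{lem:formula}
We have $0\le p(F)\le\frac16$. For any two organizations $i,i'\notin X\cup\{\alpha,\beta\}$, one can compute in polynomial time a closed block in which no job waits in the schedule of $\orgs$, and which lowers $x_i$ by $p(F)$, raises $x_{i'}$ by $p(F)$, and changes no other deficit.
\end{lemma}
\begin{proof}
We make the queue of each coalition evaluate $F$ on the variables that the coalition contains. The charges made during this evaluation are then cancelled by a mirror image of the workload.

Call an integer vector $\lambda$ \emph{balanced} if $\lambda(\orgs)=0$ and $|\lambda_j|\le m_j$ for all $j$. Two slots with net inputs $-\lambda$ and then $\lambda$ change the queue $Q(C)$ into
\[
\bigl((Q(C)-\lambda(C))^++\lambda(C)\bigr)^+=\max\bigl(Q(C),\lambda(C)\bigr).
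\]
Write $\one_j$ for the unit vector of $j$. For a clause $E$ whose positive and negative literals have variable sets $E^+$ and $E^-$, the vector
\[
\lambda^E=(1-|E^-|)\one_\alpha+(|E^+|-1)\one_\beta-\sum_{j\in E^+}\one_j+\sum_{j\in E^-}\one_j
\]
is balanced. If $\alpha\in C$ and $\beta\notin C$, then $\lambda^E(C)$ is $1$ minus the number of literals of $E$ that are true under $C\cap X$.

Starting from empty queues, apply the pair of slots for every $\lambda^E$, and then for $\one_i-\one_\alpha$. Call the resulting queue function $M$. Apply one last pair, for $\one_i-\one_\beta$, and call the result $M'$. The difference $D_i=M'-M$ equals $1$ when $i\in C$, $\beta\notin C$ and $M(C)=0$, and it is zero otherwise. That is, $D_i(C)$ is the indicator of the event
\[
i\in C,\quad \alpha\in C,\quad \beta\notin C,\quad C\cap X\text{ satisfies }F .
\]
Hence $\Sh_i(D_i)=p(F)$. This is at most the probability $\frac16$ that $\alpha,i,\beta$ appear in this order.

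From this sequence of slots we form two blocks. In $Z_i^0$ we insert a neutral slot just before the last pair, and in $Z_i^1$ just after it. Both blocks end with an idle slot. A neutral slot repeats the current queue function. So the sum $\sum_sQ_s$ over $Z_i^1$ exceeds the sum over $Z_i^0$ by exactly $D_i$.

The \emph{mirror} $\bar Z$ of such a block $Z$ is obtained by negating the net inputs in all slots except the final idle one. For a balanced vector, $-\lambda(C)=\lambda(\orgs\setminus C)$. So, before the idle slot, the queue functions of $\bar Z$ are $C\mapsto Q_s(\orgs\setminus C)$, where the $Q_s$ are those of $Z$. Reversing the random ordering shows that this negates all charges. In both $Z$ and $\bar Z$ the queue of $\orgs$ is always empty. Just before the idle slot, the queue of $C$ is a maximum of zero and of numbers $\lambda(C)$ with $\lambda$ balanced. It is thus at most $m(C)$, so all these blocks are closed.

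The required block is $Z_i^1\,\bar Z_i^0\,Z_{i'}^0\,\bar Z_{i'}^1$. Its vector of total charges is $\Sh(D_i)-\Sh(D_{i'})$. The games $D_i$ and $D_{i'}$ differ only by exchanging $i$ and $i'$. So this vector is $p(F)(\one_i-\one_{i'})$, and the claim follows from~\eqref{eq:dyn}.
\end{proof}

\begin{corollary}\label{cor:sharp}
Computing the contribution of an organization is \#P-hard for unit-size jobs.
\end{corollary}
\begin{proof}
Given a CNF formula, add for each variable a new one that is constrained to be its negation. This preserves the number of satisfying assignments, and all of them now have the same size. For the new formula $F$, the number $p(F)$ is therefore a known positive multiple of that number. After the block of Lemma~\ref{lem:formula} we have $\phi_i=U_i-p(F)$, and $U_i$ is easy to compute.
\end{proof}

\subsection{Optimal inapproximability}

The number $p(F)$ can be exponentially small, so Corollary~\ref{cor:sharp} by itself is consistent with an FPRAS. Theorem~\ref{thm:amp} makes the size of $p(F)$ irrelevant.

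\begin{theorem}\label{thm:main}
Fix $\epsilon,\delta\in(0,1)$. Consider the problem of finding, for unit-size jobs, a greedy schedule that is a $(2-\epsilon)$-approximation at a given time.
\begin{enumerate}
\item[(a)] The problem is NP-hard under polynomial-time Turing reductions. No randomized polynomial-time algorithm solves it with probability at least $\frac23$, unless $\mathrm{NP}=\mathrm{RP}$.
\item[(b)] No deterministic algorithm solves it in time $(2-\delta)^k$ times a polynomial in the size of the instance, unless SETH fails. The same holds for randomized algorithms under the randomized version of SETH.
\end{enumerate}
\end{theorem}
\begin{proof}
An approximation this weak need not identify the group that wins in the fair schedule, but it does identify one group that loses. This suffices to prune a search for a satisfying assignment.

Let $F$ be a CNF formula on $n$ variables. Put $w=\max(w_0,\lceil n^{1/37}\rceil)$, where $w_0$ is a sufficiently large constant depending on $\epsilon$. Take the clients and hosts of Section~\ref{sec:amp} together with $X\cup\{\alpha,\beta\}$. The latter organizations own $3n\le\rho J$ machines, and
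\[
k=n+2+J+R=n+o(n).
\]

\emph{Discarding one formula out of $w$.} Given formulas $F_1,\dots,F_w$ on $X$, we want to discard one so that, if some formula was satisfiable, some remaining formula is. Any choice will do unless exactly one formula, say $F_g$, is satisfiable. So assume that this is the case.

For each $1\le h\le w$ and each $i\in G_h$, take the block of Lemma~\ref{lem:formula} for $F_h$, $i$ and $i'=H$. Let the prefix be the concatenation of these blocks. After it, the members of $G_g$ have deficit $-p(F_g)\in[-\frac16,0)$, and all other organizations except $H$ have deficit zero. So the deficits single out $G_g$. Append the block $W$ of Theorem~\ref{thm:amp}.

Let $\psi$ be the utilities at time $t$ in a $(2-\epsilon)$-approximation, and let $\psi^*$ be those in the corresponding fair schedule. Both vectors sum to $v$, so $\|\psi-\psi^*\|_1\ge2(\psi^*(G_g)-\psi(G_g))$. By Theorem~\ref{thm:amp}(a),
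\begin{equation}\label{eq:share}
\psi(G_g)\ge\bigl(\epsilon/2-O(1/w)\bigr)v\ge\epsilon v/3 .
\end{equation}
The group with the least utility among $G_1,\dots,G_w$ has at most $v/w$. Since we may assume $1/w<\epsilon/6$, this group is not $G_g$. We discard its formula.

If the algorithm is randomized, we run it $O(\log(nw))$ times and replace any output that is not a greedy schedule by an arbitrary greedy schedule. With probability at least $1-1/(3nw)$, at least half of the runs succeed. The average utility of $G_g$ is then at least $\epsilon v/6>v/w$. We discard the formula of the group with the least average utility.

\emph{Deciding satisfiability.} We maintain a list of fewer than $w$ formulas, initially just $F$. For each variable in turn, we replace every formula by two, adding a unit clause that fixes the variable in each of the two ways. We then discard formulas as above until fewer than $w$ remain. The list contains a satisfiable formula if and only if $F$ is satisfiable. At the end all variables are fixed, and we test the remaining assignments directly.

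This procedure discards at most $nw$ formulas. Each instance has $n+o(n)$ organizations and size polynomial in the size of $F$. In the randomized case the procedure errs with probability at most $\frac13$, and only on satisfiable formulas. This proves (a). An algorithm as in (b) would decide satisfiability in time $(2-\delta)^{n+o(n)}$ times a polynomial in the size of $F$, contrary to SETH.
\end{proof}

\subsection{The sampling algorithm}

Algorithm \textsc{Rand}~\cite[Section 5.1]{SR} draws $N$ independent uniformly random orderings of $\orgs$ at the start. It estimates each contribution by the average marginal contribution over these orderings, and serves the organizations according to their estimated deficits. We allow ties to be broken by a fixed order or at random. For a fixed error and success probability, the number $N$ used in~\cite{SR} is $O(k^2\log k)$.

\begin{theorem}\label{thm:rand}
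Fix $\epsilon,\delta\in(0,1)$ and let $N=N(k)\le(2-\delta)^k$. There is a sequence of unit-size instances, with $k\to\infty$ and of size polynomial in $k$, on which the probability that \textsc{Rand} returns a $(2-\epsilon)$-approximation tends to zero.
\end{theorem}
\begin{proof}
We construct $w$ instances that have different winning groups and that the samples almost never distinguish.

Take the organizations from the proof of Theorem~\ref{thm:main}, with $n$ even. Let $F$ consist of $n$ unit clauses whose only satisfying assignment $Y$ has size $n/2$. For a client $i$, call the block $Z_i^1\bar Z_i^0Z_H^0\bar Z_H^1$ of Lemma~\ref{lem:formula} \emph{active}, and the block $Z_i^0\bar Z_i^0Z_H^0\bar Z_H^0$ \emph{inactive}. The inactive block has the same length and changes no deficit. The sums $\sum_sQ_s(C)$ over the two blocks differ by $D_i(C)+D_H(\orgs\setminus C)$. This is zero unless $C\cap X$ is $Y$ or $X\setminus Y$.

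For $1\le g\le w$, the prefix of the instance $I_g$ has one block for each client, which is active exactly for the members of $G_g$. In the prefix of $I_0$ all blocks are inactive. All these prefixes are followed by the same block $W$. The prefix of $I_g$ singles out $G_g$.

The probability that some sampled ordering has an initial segment $C$ with $C\cap X\in\{Y,X\setminus Y\}$ is at most $2N/\binom n{n/2}$. Suppose that this does not happen. The estimated deficits obey~\eqref{eq:dyn} with the charges replaced by their sample averages. So they are the same in all instances at the end of the prefix, when all queues are empty. With the same random choices, \textsc{Rand} then schedules $W$ in the same way in all instances.

Let $v_W$ be the total utility of the jobs of $W$. Choose $g\ge1$ so that, on $I_0$, the expected utility that $G_g$ obtains from $W$ is at most $v_W/w$. By~\eqref{eq:share} and Theorem~\ref{thm:amp}(c), for large $w$ a $(2-\epsilon)$-approximation for $I_g$ must give $G_g$ utility at least $\epsilon v_W/4$ from $W$. By Markov's inequality, \textsc{Rand} succeeds on $I_g$ with probability at most
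\[
\frac4{\epsilon w}+\frac{2N}{\binom n{n/2}} .
\]
This tends to zero, because $w\to\infty$ and $k=n+o(n)$.
\end{proof}

\section{Conclusions}

We have determined how well a greedy schedule can approximate the Shapley-fair schedule of unit-size jobs in the worst case. The trivial error bound $2$ cannot be improved in polynomial time unless $\mathrm{P}=\mathrm{NP}$. Under SETH, any constant improvement requires the same exponential base as the exact solution. The contributions can still be estimated by sampling; the difficulty is that the schedule depends on them in an unstable way.

Our workloads are adversarial, use many organizations of unequal sizes, and measure the error at a chosen time. They do not contradict the good performance of \textsc{Rand} on the traces tested in~\cite{SR}. They do show that two schedules can be almost as far apart as possible while each is exactly fair for nearly the same input. This matters when the distance from a fair schedule is used as a benchmark.

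Several questions remain open. We do not know how large the instability can be with only a few organizations, or whether the threshold is still $2$ when all organizations own the same number of machines. Our amplifier also uses the fact that a waiting job costs its owner utility in every slot. It would be interesting to know whether sampling gives an approximation scheme when the utility is simply the amount of completed work, one of the variants tested in~\cite{PR}.

\end{document}
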